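# Adding Pairwise Soft Q-Functions Is Nearly Optimal for Dilute Robot Swarms on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy skills can be composed by adding their soft Q-functions. Existing guarantees bound the regret of the composed policy through the error of the composed value estimate. We give an example in which that error is almost the entire value and the number of skills is unbounded, yet the policy is nearly optimal. In it, $N$ robots move in continuous time on a periodic grid at small density $\rho$, pay a fixed finite penalty for collisions, and are judged by long-run average cost. Each skill optimally keeps one pair of robots apart. In two dimensions, for all $N\ge\log(1/\rho)$, adding all $\binom N2$ skills is optimal within a factor $1+O(1/\log(1/\rho))$. In three dimensions, for all $N\ge\rho^{-1/2}$, the factor is $1+O(\sqrt\rho\log(1/\rho))$. We also prove that this guarantee cannot extend to arbitrary subsets of the same skills. For two teams that only avoid each other, composition at fixed density loses a factor $\Omega(N/\log N)$ in two dimensions and $\Omega(N^{2/3})$ in three.

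## I. INTRODUCTION

A robotic task often consists of many simple requirements, each easy to solve alone. Haarnoja et al. [1] proposed to solve each one with maximum entropy reinforcement learning and then combine the Q-functions additively. For the mean of two Q-functions, they bounded the value error by the accumulated Rényi divergence between the two policies, and the regret by the accumulated value error. They expected the bound to be loose, and asked whether the bias could be corrected. How much better than its value estimate can a composed policy be? And can it stay nearly optimal, with no correction, as the number of interacting skills grows?

We study these questions for collision avoidance. There is one skill for each pair of robots, and all the skills come from a single two-robot problem. Each is optimal as if the other $N-2$ robots were absent. Its influence reaches across the whole workspace, so there is no evident reason for the sum to suit a crowd. We show that it does because the crowd *screens* itself. Under the composed policy each robot thins out the others around it, and the thinning offsets its long-range influence.

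Our main contribution is a proof that the uncorrected sum of all pair skills is nearly optimal on two- and three-dimensional periodic grids, at low density and uniformly in large $N$ (Theorem 1). In the plane this holds even though the skills together predict a vanishing fraction of the true cost (Corollary 1). Two lower bounds mark the limits of the result. Composing about half of the same skills can lose a factor almost linear in $N$ (Theorem 2). Averaging skills trained at the target temperature is asymptotically no better than applying no control (Proposition 1).

## II. RELATED WORK

Todorov [2] introduced the linearly solvable control problems that we use. Following [1], Hunt et al. [3] found the exact correction to averaged soft Q-functions, which requires solving a further Bellman equation on the joint state space. Adamczyk et al. [4] extended the value and regret bounds of [1] to other ways of combining rewards. Their regret bounds also pass through the value error.

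Summing pairwise values is an established heuristic in collision avoidance; see Bouton et al. [5]. Basermann et al. [6] recently aggregated two-drone value gradients to control a team, and noted that the approximation has no error control. We know of no earlier near-optimality guarantee for this rule that is uniform in the number of robots at fixed density.

Our optimal cost is the ground state energy of the Bose–Hubbard gas, and our composed policy corresponds to a Jastrow trial state [7]. The leading-order energy of the dilute continuum gas is due to Dyson [8] and to Lieb and Yngvason [9]. Mokrzański et al. [10] treat three-dimensional lattices, and much finer upper bounds are known for hard spheres [11]. We claim no novelty for the asymptotics of the optimal cost. Our lower bound on it follows the method used in [10], and is included to cover two dimensions and finite grids. The trial states in these works are designed for the given density, typically by cutting off the pair factor. Composition leaves no such freedom. Our new estimate concerns the product of exact two-body ground states, with no cutoff.

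To prove it, we average over the position of one particle, an idea developed for Coulomb gases by Thoma [12], following Leblé. Thoma bounds the density up to a constant factor, using harmonicity of the Coulomb kernel. Our interaction is not harmonic, and we need a factor $1+o(1)$. We obtain it by averaging over the Debye–Hückel screening cloud, which we show is a probability distribution. This positivity is related to results on entrywise functions of inverse M-matrices [13]. We also use a lattice form of the Jackson–Feenberg identity [14].

## III. PRELIMINARIES

We work in continuous time with the average-cost criterion. This is the counterpart of the setting of [1] for short time steps and discount factor tending to one.

### A. Notation

Let $\mathbb T=(\mathbb Z/L\mathbb Z)^d$ with $d\in\{2,3\}$, and let $\rho=N/L^d$. A state is $s=(x_1,\dots,x_N)\in\mathbb T^N$. We write $s'\sim s$ if $s'$ is obtained by moving one robot one step.

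The letter $a$ ranges over the $2d$ unit vectors, and $\Delta g(x)=\sum_a(g(x+a)-g(x))$. Norms and convolutions use counting measure, $\bar g$ is the mean of $g$ over $\mathbb T$, and $\langle x\rangle$ is one plus the distance from $x$ to $0$. The eigenvalues of $-\Delta$ are $\omega(p)=2\sum_{i=1}^d(1-\cos p_i)$, for $p\in\frac{2\pi}L\mathbb Z^d\cap(-\pi,\pi]^d$.

Fix a collision penalty $U>0$. Positive constants $c,C,\rho_0$, and implicit constants, depend only on $U$ and $d$. With $G_\infty=\pi^{-3}\int_{[0,\pi]^3}dp/\omega(p)$, define:

| | $\ell$ | $R$ | $\epsilon$ | $\epsilon'$ |
|---|---|---|---|---|
| $d=2$ | $\sqrt{\log(1/\rho)/\rho}$ | $\frac1{2\pi}\log\ell$ | $1/\log(1/\rho)$ | $\epsilon$ |
| $d=3$ | $\rho^{-1/2}$ | $2/U+G_\infty$ | $\sqrt\rho$ | $\epsilon\log(1/\rho)$ |

In both cases $\epsilon\rho=\ell^{-d}$. All our results assume, for a sufficiently small $\rho_0$, that
$$\rho\le\rho_0\quad\text{and}\quad N\ge1/\epsilon\quad(\text{equivalently, }L\ge\ell).\tag{A}$$

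### B. Maximum Entropy Control

A policy assigns a jump rate $\pi(s,s')\ge0$ to each move. A task is a set $\mathcal C$ of pairs of robots. Its running cost at temperature $\alpha$ is
$$U\sum_{\{i,j\}\in\mathcal C}\mathbf 1[x_i=x_j]+\alpha\sum_{s'\sim s}\big(\pi\log\pi-\pi+1\big)(s,s').\tag{1}$$
The second sum is the relative entropy rate with respect to independent random walks. We take $\alpha=1$ unless stated otherwise, and write $J(\pi)$ for the long-run average cost.

Up to a term that does not depend on the move, the soft Q-value of a move is the relative value $V$ of its destination. The Boltzmann policy of $V$ has rates $e^{V(s')-V(s)}$. Put $\psi=e^V$. This policy is reversible with respect to $\psi^2$, so the terms $\pi\log\pi$ cancel in pairs, and
$$J(\pi)=\frac{\langle\psi,H_{\mathcal C}\psi\rangle}{\langle\psi,\psi\rangle},\qquad H_{\mathcal C}=-\sum_i\Delta_i+U\sum_{\{i,j\}\in\mathcal C}\mathbf 1[x_i=x_j].\tag{2}$$

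The optimal cost $J^*_{\mathcal C}$ is the lowest eigenvalue of $H_{\mathcal C}$, and the optimal value $V^*$ is the logarithm of its positive eigenvector (compare [2]). Indeed, apply $\pi\log\pi-\pi+1\ge\pi t+1-e^t$ with $t=V^*(s')-V^*(s)$. This bounds (1) below by the eigenvalue plus the drift of $V^*$, and the drift averages to zero under any policy.

### C. The Two-Robot Skill

Let $f$ be the positive eigenvector of $-\Delta+\frac U2\delta_0$ on $\mathbb T$, with eigenvalue $\lambda$, normalized by $f(0)=2/U$. It is even and satisfies $\Delta f=\delta_0-\lambda f$. Put $u=\log f$ and $\tau_a(x)=u(x+a)-u(x)$. Then
$$\sum_a\big(e^{\tau_a(x)}-1\big)=\tfrac U2\delta_0(x)-\lambda,\qquad \lambda=\frac1{L^d\bar f}.\tag{3}$$
The task consisting of the single pair $\{i,j\}$ has optimal value $u(x_i-x_j)$ and optimal cost $J^*_{ij}=2\lambda$. Appendix A shows that $f\ge 2/U$ and
$$f(x)=\tfrac1{2\pi}\log\langle x\rangle+O(1)\quad(d=2),\qquad f(x)=R+O(1/\langle x\rangle)\quad(d=3).\tag{4}$$

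## IV. COMPOSITIONALITY OF AVOIDANCE SKILLS

### A. Composing Many Skills

Adding the Q-functions of the skills in $\mathcal C$ gives the policy
$$\pi_\Sigma(s,s')=\frac{\Psi(s')}{\Psi(s)},\qquad\Psi(s)=\prod_{\{i,j\}\in\mathcal C}f(x_i-x_j).$$
It is specified by one table of $L^d$ numbers, which does not depend on $N$. Probabilities and expectations below refer to its stationary law, which is proportional to $\Psi^2$. In this section $\mathcal C$ contains all pairs.

### B. Bounding the Cost of the Composed Policy

We begin by splitting the interaction $-2u$ into an average of its own translates and a nonnegative remainder $w$, up to a constant.

**Lemma 1.** *Under (A), there is an even probability distribution $\nu$ on $\mathbb T$ such that*
$$w:=\nu/\rho=2(\nu*u-u)+1/N.\tag{5}$$
*Moreover, $\|\nu\|_2^2\le C\epsilon\rho$, and $\nu*u\ge\log R-C\epsilon$ everywhere.*

*Proof.* See Appendix B.

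The delicate point is that $\nu\ge0$. It follows from the same convexity that makes averaged Q-functions optimistic in [1]. The next lemma shows that a robot's presence raises the density elsewhere by at most a factor $1+C\epsilon$, and suppresses it nearby through $w$.

**Lemma 2.** *Assume (A), and let $\mathcal C$ contain all pairs. For every set $I$ of robots and every $x\in\mathbb T$,*
$$\sum_{j\notin I}\mathbb P\big(x_j=x\mid(x_i)_{i\in I}\big)\le(1+C\epsilon)\,\rho\,\exp\Big(-\sum_{i\in I}w(x-x_i)\Big).$$

*Proof.* See Appendix C.

The constant does not depend on $N$ or on how many positions are given. This lets us control the interference among all the skills at once.

**Theorem 1.** *Assume (A), and let $\mathcal C$ contain all pairs. Then*
$$(1-C\epsilon')\frac{N\rho}R\le J^*_{\mathcal C}\le J(\pi_\Sigma)\le(1+C\epsilon)\frac{N\rho}R.$$
*In particular, $J(\pi_\Sigma)\le(1+C\epsilon')J^*_{\mathcal C}$.*

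*Proof.* See Appendices D and E.

Read as an estimate of the composite task, the sum of the skills predicts the average cost $\sum_{i<j}J^*_{ij}=(N-1)\rho/\bar f$. In the plane, (4) gives $\bar f=\frac1{2\pi}\log L+O(1)$, so we obtain the following.

**Corollary 1.** *In the setting of Theorem 1 with $d=2$,*
$$\frac{\sum_{i<j}J^*_{ij}}{J^*_{\mathcal C}}=\Theta\Big(\frac{\log(1/\rho)}{\log L}\Big).$$

As $L\to\infty$ at fixed density, the relative error of the prediction tends to one, while the relative regret stays below $C/\log(1/\rho)$. The value error can therefore exceed the regret by an arbitrarily large factor. A guarantee that charges the policy for that error cannot yield Theorem 1.

## V. LIMITS OF COMPOSITION

### A. Composing a Subset of the Skills

Haarnoja et al. aim to compose any subset of a collection of skills. Passing to a subset cannot increase the largest divergence between two constituent policies, so one might expect Theorem 1 to persist. It does not.

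**Theorem 2.** *Under (A), every set $\mathcal C$ of pairs satisfies*
$$J(\pi_\Sigma)\ge c\sum_{\{i,j\}\in\mathcal C}J^*_{ij}.$$
*If $N$ is even and $\mathcal C$ consists of all pairs between two teams of size $N/2$, then*
$$\frac{J(\pi_\Sigma)}{J^*_{\mathcal C}}\ge\begin{cases}cN/\log L,&d=2,\\ cN/L,&d=3.\end{cases}$$

*Proof.* See Appendix F.

Two teams can meet all their requirements cheaply by dividing the workspace between them. The composed policy always pays a constant fraction of the cost of meeting the requirements separately.

### B. Averaging the Skills

The analysis in [1] uses means of rewards and of Q-functions. To put the all-pairs task in that form, write its penalty as the mean of $K=\binom N2$ pair penalties of size $KU$. Solve each of these pair tasks at a temperature $\alpha'$, average the resulting values, and act at temperature one.

**Proposition 1.** *Assume (A). If $\alpha'=K$, this procedure gives $\pi_\Sigma$. If $\alpha'=1$, its cost is at least $(1-C\frac{\log N}N)\frac U2N\rho$.*

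*Proof.* See Appendix G.

Uncontrolled robots pay $\frac U2(N-1)\rho$. As $\rho\to0$, averaging at the target temperature thus loses a factor of at least $(1-o(1))UR/2$, which diverges in the plane. Training at $K$ times that temperature removes the loss. This gives a precise instance of the suggestion in [1] that higher entropy aids composition.

## VI. DISCUSSION AND FUTURE WORK

For dilute swarms on a grid, a single two-robot solution yields a nearly optimal controller for arbitrarily many robots. Neither the accuracy of the composed value nor the largest pairwise divergence explains when this happens. In our example it depends on the stationary distribution that the skills create together.

We have not shown that the rate $\epsilon'$ is optimal. Our proof also uses a finite on-site penalty and translation invariance. Extensions to hard discs in continuous space, and to robots with individual goals, remain open.

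## APPENDIX

### A. Estimates for the Two-Robot Skill

Let $G(x)=L^{-d}\sum_{p\ne0}\cos(p\cdot x)/\omega(p)$ be the Green's function of the torus. We use the following standard estimates.

- In both dimensions, $|G(x+a)-G(x)|\le C\langle x\rangle^{1-d}$.
- For $d=2$, $G(0)-G(x)=\frac1{2\pi}\log\langle x\rangle+O(1)$ and $G(0)=\frac1{2\pi}\log L+O(1)$.
- For $d=3$, $|G(x)|\le C/\langle x\rangle$ and $G(0)=G_\infty+O(1/L)$.

They follow by integrating the centered heat kernel over time, using the local limit theorem [15] up to time $L^2$ and the Fourier series afterwards.

The function $\sin(2\pi x^{(1)}/L)$ of the first coordinate vanishes at $0$, so it is an eigenvector of $-\Delta+\frac U2\delta_0$. The lowest eigenvalue is simple, so $\lambda<\omega(p)$ for all $p\ne0$. Solving $\Delta f=\delta_0-\lambda f$ gives
$$f(x)=\frac2U+L^{-d}\sum_{p\ne0}\frac{1-\cos p\cdot x}{\omega(p)-\lambda}.\tag{6}$$
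Hence $f\ge2/U$ and $\bar f\ge G(0)$. By (3), $\lambda L^2\le L^{2-d}/G(0)$, which is small under (A). Thus $\lambda\le\omega(p)/2$.

Dropping $\lambda$ from (6) changes each coefficient by at most $2\lambda/\omega(p)^2$. This changes $f$ by $O(L^{2-d})$ and its nearest-neighbor differences by $O(L^{1-d})$. We obtain (4), together with $|f(x+a)-f(x)|\le C\langle x\rangle^{1-d}$. Therefore
$$|\tau_a(x)|\le\frac C{\langle x\rangle\log(1+\langle x\rangle)}\quad(d=2),\qquad|\tau_a(x)|\le\frac C{\langle x\rangle^2}\quad(d=3).\tag{7}$$
In both cases $\|\tau_a\|_2\le C$.

For $x\ne0$, put $q(x)=-\Delta u(x)$. By (3), $q=\lambda+\sum_a(e^{\tau_a}-1-\tau_a)$. Since $\Delta u$ sums to zero,
$$\lambda\le q\le\lambda+C\sum_a\tau_a^2,\qquad 0\le\Delta u(0)=\sum_{x\ne0}q(x)\le C.\tag{8}$$

### B. Proof of Lemma 1

*Existence.* Let $\nu$ minimize
$$-\langle\nu-\delta_0,\,u*(\nu-\delta_0)\rangle+\|\nu\|_2^2/(2\rho)$$
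over probability distributions. The first-order conditions give a constant $\mu$ such that $w:=2(\nu*u-u)+\mu$ satisfies $\nu/\rho=\max(w,0)$.

Suppose that $\min w<0$. Since $w$ is positive somewhere, some minimizer $x$ has a neighbor that is not a minimizer. Then $\nu(x)=0$. Also $\nu*\tau_a(x)\ge\tau_a(x)$ for all $a$, with strict inequality for some $a$. By (3) and Jensen's inequality,
$$2d-\lambda\le\sum_ae^{\tau_a(x)}<\sum_ae^{\nu*\tau_a(x)}\le\sum_y\nu(y)\sum_ae^{\tau_a(x-y)}=2d-\lambda+\tfrac U2\nu(x).$$
This is a contradiction. Hence $\nu=\rho w$, and summing over $\mathbb T$ gives $\mu=1/N$.

*The norm of $\nu$.* Put $v=-2u$. For $p\ne0$, (8) and (5) give
$$\hat v(p)=\frac2{\omega(p)}\sum_{x\ne0}q(x)(1-\cos p\cdot x)\ge0,\qquad\hat\nu(p)=\frac{\rho\hat v(p)}{1+\rho\hat v(p)}.$$
In particular, $\nu$ is even.

For $d=3$, the sum over $x$ is at most $C$. For $d=2$, split it at $|x|=|p|^{-1/2}$. By (7) and (8), it is at most
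$$\frac2{\bar f}+C|p|+\frac C{\log(2+1/|p|)}\le\frac C{\log(2+1/|p|)}.$$
For $d=2$ we also have $\rho\le2\ell^{-2}\log\ell$ and $\log\ell\le\log(\ell|p|)+\log(2+1/|p|)$. So in both dimensions
$$0\le\hat\nu(p)\le C\,\frac{1+\log(\ell|p|)}{(\ell|p|)^2}\qquad\text{for }|p|\ge1/\ell.$$
Since $L\ge\ell$, at most $C(2^jL/\ell)^d$ frequencies have $|p|\le2^j/\ell$, for each $j\ge0$. Parseval's identity and $|\hat\nu|\le1$ now give
$$\|\nu\|_2^2\le C\ell^{-d}\sum_{j\ge0}(1+j)^22^{(d-4)j}\le C\ell^{-d}=C\epsilon\rho.$$

*The lower bound.* We find $h\ge0$ with $\log R-u\le C\epsilon+h$ and $\|h\|_2\le C\epsilon\ell^{d/2}$. For $d=3$, (4) lets us take $h=C\langle x\rangle^{-1}\mathbf 1[\langle x\rangle\le\ell]$. For $d=2$, take
$$h=C\epsilon\log_+(\ell/\langle x\rangle)+CR\,\mathbf 1[\langle x\rangle<\sqrt\ell].$$
This works because $\log R-u\le(R-f)/f$, where $f\ge R/3$ if $\langle x\rangle\ge\sqrt\ell$, and $f\ge2/U$ always. By Cauchy–Schwarz, $\nu*h\le\|\nu\|_2\|h\|_2\le C\epsilon$. ∎

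### C. Proof of Lemma 2

Given the positions $x_{-j}$ of all the other robots, the law of $x_j$ is proportional to $A(x)=\exp\big(2\sum_{k\ne j}u(x-x_k)\big)$. By (5),
$$\log A(x)=(\nu*\log A)(x)+\frac{N-1}N-\sum_{k\ne j}w(x-x_k).$$
Apply Jensen's inequality to the first term and divide by $\sum_yA(y)$. This gives
$$\mathbb P(x_j=x\mid x_{-j})\le\mathbb E[\nu(x-x_j)\mid x_{-j}]\,\exp\Big(1-\sum_{k\ne j}w(x-x_k)\Big).\tag{9}$$

Now condition on $(x_i)_{i\in I}$, and let $\varrho(x)$ be the left side of the lemma. Put $w_j=w(x-x_j)\ge0$ and $W=\sum_{j\notin I}w_j$. Summing (9) over $j\notin I$,
$$\varrho(x)\le\rho\,e^{-\sum_{i\in I}w_i}\;\mathbb E\sum_{j\notin I}w_je^{1-W+w_j}.$$
For every configuration,
$$\sum_{j\notin I}w_je^{1-W+w_j}=We^{1-W}+\sum_{j\notin I}w_j(1-e^{-w_j})e^{1-(W-w_j)}\le1+e\sum_{j\notin I}w_j^2.$$
Let $m=\max\varrho/\rho$ and $\eta=\|\nu\|_2^2/\rho\le C\epsilon$. Then $\mathbb E\sum_{j\notin I}w_j^2\le\eta m$, so
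$$\varrho(x)\le\rho\,e^{-\sum_{i\in I}w_i}(1+e\eta m).$$
Maximizing over $x$ gives $m\le1+e\eta m$. For small $\rho_0$, it follows that $1+e\eta m\le(1-e\eta)^{-1}\le1+C\epsilon$. ∎

### D. Proof of Theorem 1: Upper Bound

We take $\rho_0$ small enough that every conditional density in Lemma 2 is at most $2\rho$.

*Step 1: rewriting the control cost.* Let $t_a=\sum_{k\ge2}\tau_a(x_1-x_k)$ be the change in $\log\Psi$ when robot 1 moves by $a$. By (2) and symmetry,
$$\frac{J(\pi_\Sigma)}N=T+\frac U2\sum_{k\ge2}\mathbb P(x_k=x_1),\qquad T=\frac12\sum_a\mathbb E(e^{t_a}-1)^2.$$
Reversing the move shows that $\sum_a\mathbb E\,g(t_a)=\sum_a\mathbb E\,e^{2t_a}g(-t_a)$ for every function $g$. Consequently,
$$T=\sum_a\mathbb E\,g(t_a)\quad\text{whenever}\quad g(t)+e^{2t}g(-t)=(e^t-1)^2.\tag{10}$$
Two such functions are $-\tanh(t/2)$ and $-t/2-\chi(t)$, where
$$\chi(t)=\tanh(t)\,\big(t/2-\tanh(t/2)\big).$$
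The function $\chi$ is even and analytic, increases with $|t|$, and vanishes to fourth order at $0$.

Since $\chi\ge0$, Lemma 2 and (8) give $T\le\frac12\sum_k\mathbb E[-\Delta u(x_1-x_k)]\le C\rho$. Hence
$$\mathbb E\min(1,t_a^2)\le C\rho.\tag{11}$$

*Step 2: interference between skills.* Fix $a$, and write $t=t_a$ and $z_k=\tau_a(x_1-x_k)$. We claim that
$$\mathbb E\Big[\sum_k\chi(z_k)-\chi(t)\Big]\le C\rho^{3/2}.\tag{12}$$

Put $Y_j=\min(1,|t-z_j|)$. The $z_k$ are bounded by a constant. Let $j$ maximize $|z_j|$. Then $\sum_{k\ne j}\chi(z_k)\le Cz_j^2\sum_{k\ne j}z_k^2$. Also $\chi(z_j)-\chi(t)\le Cz_j^2Y_j$: the left side is nonpositive if $|t|\ge|z_j|$, and otherwise the mean value theorem applies. So the bracket in (12) is at most
$$C\sum_jz_j^2Y_j+C\sum_{j\ne k}z_j^2z_k^2.$$
By two applications of Lemma 2, the double sum has expectation at most $(2\rho\|\tau_a\|_2^2)^2\le C\rho^2$.

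For the first sum, note that $Y_j$ does not depend on $x_j$. So (9) gives
$$\mathbb E\sum_jz_j^2Y_j\le e\sum_y\tau_a(y)^2\;\mathbb E\sum_j\nu(x_1-y-x_j)Y_j.$$
Fix $y$, and put $\nu_j=\nu(x_1-y-x_j)$ and $X=\sum_{j\ge2}\nu_j$. Then
$$\sum_j\nu_jY_j\le X\min(1,|t|)+\sum_j\nu_j|z_j|.$$
Lemmas 1 and 2 give
$$\mathbb EX^2\le4\rho^2+2\rho\|\nu\|_2^2\le C\rho^2,\qquad\mathbb E\sum_j\nu_j|z_j|\le2\rho\|\nu\|_2\|\tau_a\|_2\le C\rho^{3/2}.$$
Cauchy–Schwarz and (11) now prove (12).

*Step 3: reduction to one pair.* Define $\xi(t)=\frac12(e^t-1-t)-\chi(t)$. It is nonnegative, because
$$\chi(t)\le\tfrac{|t|}2-\tanh\tfrac{|t|}2\le\tfrac12\big(|t|-1+e^{-|t|}\big)\le\tfrac12(e^t-1-t).$$
It also satisfies
$$\xi(t)+e^{2t}\xi(-t)=\tfrac12(e^t-1)^2.\tag{13}$$
By (3),
$$\tfrac U2\delta_0+\sum_a\big(-\tfrac12\tau_a-\chi(\tau_a)\big)=\tfrac\lambda2+\theta,\qquad\theta:=\tfrac U4\delta_0+\sum_a\xi(\tau_a)\ge0.$$
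Combining this with (10), (12) and Lemma 2 for $I=\{1\}$,
$$\frac{J(\pi_\Sigma)}{N\rho}\le\frac1{2\bar f}+(1+C\epsilon)S+C\sqrt\rho,\qquad S=\sum_x\theta(x)e^{-w(x)}.\tag{14}$$
In both dimensions $\sqrt\rho\le C\epsilon/R$.

By Lemma 1, $e^{\nu*u}\ge F:=(1-C\epsilon)R$. Together with (5) and $w\ge0$, this gives $e^{-w}\le f^2/\max(f,F)^2$. Group the terms of $S$ by undirected edges, and write $f_-\le f_+$ for the values of $f$ at the ends of an edge. By (13) and $f(0)=2/U$,
$$2S\le\frac{f(0)}{F^2}+\sum_{\text{edges}}\frac{(f_+-f_-)^2}{\max(f_-,F)^2}.\tag{15}$$

*Step 4: three dimensions.* Summation by parts gives $f(0)+\sum(f_+-f_-)^2=\lambda\|f\|_2^2$. This equals $\overline{f^2}/\bar f$. By (4), both this ratio and $\bar f$ are $R+O(1/L)$, and $1/L\le\epsilon$. So each of the first two terms in (14) is at most $(1+C\epsilon)/(2R)$.

*Step 5: two dimensions.* Let $\Phi(y)=\int_0^y\max(z,F)^{-2}dz$. For small $\rho_0$ we have $f(0)\le F$, so $\Phi(f(0))=f(0)/F^2$. On every edge, $f_+-f_-\le C\le C\epsilon F$. Thus (15) and summation by parts give
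$$2S\le(1+C\epsilon)\Big[\Phi(f(0))+\sum_{\text{edges}}(f_+-f_-)\big(\Phi(f_+)-\Phi(f_-)\big)\Big]=(1+C\epsilon)\,\lambda\sum_xf\,\Phi(f).$$
Put $M=\max(F,\max f)$. Since $\lambda\sum_xf=1$, we have $\lambda\sum_xf\Phi(f)\le\Phi(M)=2/F-1/M$. Substituting in (14),
$$\frac{J(\pi_\Sigma)}{N\rho}\le\frac{1+C\epsilon}R+\frac12\Big(\frac1{\bar f}-\frac1M\Big).$$
By (4) and $L\ge\ell$, we have $M\le\bar f+C$ and $\bar f\ge R-C$. The last term is therefore at most $C/R^2\le C\epsilon/R$. ∎

### E. Proof of Theorem 1: Lower Bound

Let $m=\lfloor c_0\ell\rfloor$, for a small constant $c_0$ fixed below. Partition $\mathbb T$ into rectangular boxes $B$ with sides $m_i\in[m,2m]$, and keep only the grid edges inside the boxes. This lowers the quadratic form in (2). Therefore
$$J^*_{\mathcal C}\ge\min_{\sum n_B=N}\ \sum_BE_B(n_B),$$
where $E_B(n)$ is the lowest eigenvalue for $n$ robots in $B$.

The Laplacian of $B$ has a real orthonormal eigenbasis with eigenvalues $\omega(p)$, where $p_i=\pi j_i/m_i$ and $0\le j_i<m_i$. The nonzero eigenvalues satisfy $\omega(p)\ge m^{-2}$ and $\sum\omega(p)^{-2}\le Cm^4$. Moreover,
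$$R_B:=\frac2U+\frac1{|B|}\sum_{p\ne0}\frac1{\omega(p)}\le R':=(1+C\epsilon')R.$$
To see this, bound the terms with all $j_i\ge1$ by an integral, using monotonicity and treating the first term separately when $d=2$. They contribute at most $\frac1{2\pi}\log m+C$ for $d=2$, and at most $G_\infty$ for $d=3$. The other terms contribute $O(1)$ and $O(m^{-1}\log m)$, respectively.

*One box.* Let $\bar n=\rho|B|$, and suppose that $n\le8\bar n$. Put $g=2/R'\le U$ and $\beta=gn/|B|$. Then $\beta\le16\rho/R\le C\ell^{-2}$, with $C$ independent of $c_0$. Choose $c_0$ so that $6\beta\le m^{-2}$, and then $\rho_0$ so that $\bar n\ge1$.

The normalized ground state $\psi$ is symmetric by the Perron–Frobenius theorem. We may therefore use bosonic annihilation operators $b_x$ for sites and $b_p$ for eigenvectors. Let $b_0$ refer to the constant eigenvector, and put $n_p=\|b_p\psi\|^2$. Then
$$E_B(n)=\sum_p\omega(p)n_p+\frac U2\sum_x\|b_x^2\psi\|^2.$$
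Since the basis is real, $D:=\sum_xb_x^2=\sum_pb_p^2$. By Cauchy–Schwarz and completing the square,
$$|B|\,\frac U2\sum_x\|b_x^2\psi\|^2\ge\frac U2\|D\psi\|^2\ge g\langle b_0^2\psi,D\psi\rangle-\frac{g^2}{2U}\|b_0^2\psi\|^2.$$
The commutation relations give
$$\|b_0^2\psi\|^2\ge n(n-1)-2n\sum_{p\ne0}n_p,$$
and, for $p\ne0$,
$$|\langle b_0^2\psi,b_p^2\psi\rangle|\le\|b_p^*b_0\psi\|\,\|b_0^*b_p\psi\|\le n\sqrt{(n_p+1)n_p}\le n\big(n_p+\sqrt{n_p}\big).$$
Using $0\le g-g^2/(2U)\le g$, we obtain
$$E_B(n)\ge\Big(g-\frac{g^2}{2U}\Big)\frac{n^2}{|B|}-\beta+\sum_{p\ne0}\Big[(\omega(p)-3\beta)n_p-\beta\sqrt{n_p}\Big].$$
Each bracket is at least
$$-\frac{\beta^2}{4(\omega(p)-3\beta)}\ge-\frac{\beta^2}{4\omega(p)}-\frac{3\beta^3}{2\omega(p)^2}.$$
Hence, for a constant $C_1$,
$$E_B(n)\ge\Big(g-\frac{g^2R_B}4\Big)\frac{n^2}{|B|}-C\beta\ge\frac{n^2-C_1n}{R'|B|}.\tag{16}$$

*All boxes.* We claim that for every $n\ge0$,
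$$R'|B|\,E_B(n)\ge(2\bar n-C_1)n-\bar n^2.$$
For $n\le8\bar n$, this follows from (16) and $(n-\bar n)^2\ge0$. For larger $n$, split the robots into groups with sizes in $[2\bar n,8\bar n]$, drop the penalties between groups, and apply (16) to each group.

Summing over the boxes gives $R'J^*_{\mathcal C}\ge N\rho-C_1Nm^{-d}\ge(1-C\epsilon)N\rho$. ∎

### F. Proof of Theorem 2

Suppose that robot $i$ belongs to $k_i$ pairs of $\mathcal C$. Let $\mathcal B_i$ be the event that it shares a site with one of its partners. Define $t_a$ and $T_i$ as in Appendix D, for robot $i$ and the present $\Psi$. Identity (10) holds for every positive $\Psi$, so
$$Z=\sum_a\big[-\tanh(t_a/2)+18(e^{t_a}-1)^2\big]$$
has expectation $37T_i$. We bound $Z$ from below in three ways.

- Always, $Z\ge-6$.
- If some $|t_a|>1$, then $Z\ge-6+18(1-e^{-1})^2>1$.
- If all $|t_a|\le1$, then $|\tanh(t_a/2)-t_a/2|\le|t_a|^3/24\le18(e^{t_a}-1)^2$, so $Z\ge-\frac12\sum_at_a$. Outside $\mathcal B_i$, (8) shows that this is at least $k_i\lambda/2$.

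Under (A), $k_i\lambda\le\rho/\bar f\le1$. Hence $Z\ge k_i\lambda/2-7\cdot\mathbf 1_{\mathcal B_i}$, and
$$37T_i+7\,\mathbb P(\mathcal B_i)\ge k_i\lambda/2.$$
Since $J(\pi_\Sigma)\ge\sum_i\big(T_i+\frac U2\mathbb P(\mathcal B_i)\big)$, summing over $i$ gives $J(\pi_\Sigma)\ge c\lambda|\mathcal C|$. This is the first claim.

For two teams, let $m=\lfloor L/2\rfloor$. Put $\phi(x)=\sin(\pi x^{(1)}/m)$ for $0\le x^{(1)}\le m$, and $\phi=0$ elsewhere. Form a product trial vector with a factor $\phi$ for each robot of the first team, and its translate by $m$ for each robot of the second. The two supports are disjoint, so the penalty vanishes and $J^*_{\mathcal C}\le N\pi^2/m^2$.

With $|\mathcal C|=N^2/4$ and (3), the ratio is at least $cNL^{2-d}/\bar f$. Now apply (4). ∎

### G. Proof of Proposition 1

With penalty $KU$ and temperature $K$, the cost of a pair task is $K$ times the original one. Its value is $Ku(x_i-x_j)$, and the mean of these values is $\log\Psi$.

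At temperature one, let $\tilde f$ be given by (6) for the penalty $KU$ and its eigenvalue. The bound $\lambda\le\omega(p)/2$ in Appendix A holds for every penalty, so $2/(KU)\le\tilde f\le C\log L$. Under (A), $\log L\le CN$. Hence $\max\tilde f/\min\tilde f\le CN^3$.

Under the averaged policy, the stationary law of one robot given the others is proportional to $\prod_k\tilde f(x-x_k)^{2/K}$. Its largest and smallest values differ by a factor of at most
$$(CN^3)^{4/N}=1+O\Big(\frac{\log N}N\Big).$$
So each of the $K$ pairs shares a site with probability at least $(1-C\frac{\log N}N)L^{-d}$. The control cost is nonnegative, and the claim follows. ∎
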